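# Tight Query Bounds for Precedence Constrained Submodular Covering: Linear Costs, Forests, and Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many value queries a randomized algorithm needs to approximate, within a prescribed ratio $\alpha>1$, the minimum of a monotone submodular cost under a submodular set covering constraint and precedence constraints. Up to factors polynomial in the number of elements and in $\gamma=\alpha/(\alpha-1)$, we prove the following. For every partial order and every linear cost, the answer is the supremum, over scalings of the cost, of an explicit weighted count of ideals. For orders of width $\Pi$, time $\gamma^\Pi$ suffices for all monotone submodular costs, and long disjoint chains require this many queries. On forests, submodular costs are no harder than the hardest linear cost, but on some orders of height two they are exponentially harder. The lower bounds use covering functions with exponentially large values.

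## 1 Introduction

Let $N$ be a set of $n$ elements. A function $f\colon 2^N\to\mathbb R$ is *submodular* if

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq N),$$

and it is *monotone* if $X\subseteq Y$ implies $f(X)\le f(Y)$. Such functions can be minimized in polynomial time [7], but simple covering constraints make minimization hard even to approximate [8, 14]. In the problem studied here, we have a partial order on $N$ and two monotone submodular functions, a cost $\rho$ and a covering function $\mu$. We seek a cheapest downward closed set $X$ with $\mu(X)=\mu(N)$.

Wolsey [16] introduced the case of linear costs without precedence constraints. McCormick, Peis, Verschae, and Wierz [13] considered linear costs and linear covering inequalities with precedence constraints. Their approximation ratio is the *width* $\Pi$ of the order, i.e., the largest size of an antichain. Kamiyama [10] obtained the same ratio in polynomial time for submodular $\rho$ and $\mu$. Square-root ratios, up to logarithmic factors, are known for integer-valued $\mu$ without precedence constraints (Iyer and Bilmes [9]) and for precedence constrained set cover (Szyfelbein and Dereniowski [15]).

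The closest work on superpolynomial algorithms is that of Esmer, Kulik, Marx, Neuen, and Sharma [4]. For unit costs, no precedence constraints, and an arbitrary upward closed feasible family, they showed that the number of membership queries needed for an $\alpha$-approximation is, up to polynomial factors,

$$\Big(1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\Big)^n. \tag{1}$$

They later extended the upper bound to linear costs, with the same base up to an arbitrarily small error [5].

Kamiyama's theorem says that the ratio $\Pi$ has a polynomial price, whether the cost is linear or submodular. The ratio $1$ can be reached by trying every downward closed set. In this paper, we ask what each ratio in between costs on a given order, and whether submodularity raises that price. Put $\gamma:=\alpha/(\alpha-1)$. The following results concern randomized algorithms and hold up to factors polynomial in $n$ and $\gamma$.

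- **Linear costs (Theorem 6).** For every order and every linear cost $c$, the query complexity is $\sup_{\theta>0}Z(\theta c)$, where $Z$ is the explicit sum (3). This upper bound counts queries and not running time.
- **Forests (Theorem 9).** If the order is a forest, then time $\sup_x Z(x)$ suffices for every monotone submodular cost, and some linear cost requires this many queries. The value is given by a simple recursion. In particular, (1) holds for submodular costs, with no loss in the base.
- **Width (Theorem 10).** Time $\gamma^\Pi$ suffices for every order of width $\Pi$ and every monotone submodular cost. This many queries are necessary for $\Pi$ sufficiently long disjoint chains. Thus, a $(1+\varepsilon)$-approximation can be found in time $(1+1/\varepsilon)^\Pi$, and this base is optimal.
- **Separation (Theorem 13).** For every $\alpha>1$, there are orders of height two on which some monotone submodular cost needs exponentially more queries than every linear cost.

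Our lower bounds use integer-valued functions $\mu$ with $\mu(N)=2^n$, so they do not conflict with the square-root ratios above.

Several ingredients are known. Our algorithm compares marginal costs with budgets, as does that of Koufogiannakis and Young [11], and its analysis uses the greedy vectors of Edmonds [3]. Random accept/reject decisions were used for exponential-time approximation by Kulik and Shachnai [12]. Exponential tilting is standard in the theory of large deviations, and Lemma 2 is a Möbius inversion. Hiding a cheap solution is the usual way to prove oracle lower bounds [4, 14], and our encoding of an upward closed family by a submodular function follows the one used in the study of goal values [1]. The step specific to this paper is Lemma 4, which turns a bound on an exponential moment into an approximation algorithm with only polynomial loss.

## 2 Preliminaries

We write $\mathbb R_+$ for the set of non-negative reals and $\mathbf 1$ for the all-ones vector. For $x\in\mathbb R^N$ and $S\subseteq N$, put $x(S):=\sum_{i\in S}x(i)$. Inequalities between vectors are coordinatewise.

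Let $\preceq$ be a partial order on $N$. We identify $N$ with $\{1,\dots,n\}$ in such a way that $i\prec j$ implies $i<j$. Put ${\downarrow}S:=\{i\mid i\preceq j\text{ for some }j\in S\}$ and ${\downarrow}i:={\downarrow}\{i\}$. A set $X$ is an *ideal* if ${\downarrow}X=X$. We denote the family of ideals by $\mathcal L$, and the set of maximal elements of $X$ by $\mathsf{Max}(X)$.

Let $\rho,\mu\colon2^N\to\mathbb R_+$ be monotone submodular functions with $\rho(\emptyset)=\mu(\emptyset)=0$ and $\mu(N)>0$. Our problem is the following.

$$\begin{array}{ll}\text{Minimize}&\rho(X)\\ \text{subject to}&\mu(X)=\mu(N),\quad X\in\mathcal L.\end{array}\tag{2}$$

Its optimal value is denoted by $\mathsf{OPT}$. We put $\rho_S(i):=\rho(S\cup\{i\})-\rho(S)$. Submodularity gives $\rho_T(i)\le\rho_S(i)$ for $S\subseteq T$ and $i\notin T$. The cost is *linear* if $\rho(S)=c(S)$ for some $c\in\mathbb R_+^N$.

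Throughout, $\alpha>1$ and $\gamma=\alpha/(\alpha-1)$. An *$\alpha$-approximation algorithm* outputs, with probability at least $2/3$, a feasible solution of cost at most $\alpha\cdot\mathsf{OPT}$. It knows the order, and it may query $\rho$ and $\mu$ on arbitrary subsets. We count queries in the worst case. In statements on running time, a query, an operation on real numbers (including $\exp$ and $\ln$), and drawing a uniform number from $[0,1]$ each take unit time.

**Theorem 1** (Dilworth [2], Fulkerson [6])**.** *An order of width $\Pi$ can be partitioned into $\Pi$ chains, and such a partition can be found in polynomial time.*

For $x\in\mathbb R_+^N$, define

$$Z(x):=\sum_{X\in\mathcal L}e^{-(\alpha-1)x(X)}\prod_{i\in\mathsf{Max}(X)}\big(1-e^{-x(i)}\big),\qquad Z^*:=\sup_{x\in\mathbb R_+^N}Z(x). \tag{3}$$

We have $1\le Z(x)\le|\mathcal L|$. Taking $x=(\alpha-1)^{-1/2}\mathbf 1$ shows that $Z^*\to|\mathcal L|$ as $\alpha\to1$. Both $Z$ and $Z^*$ are multiplicative over disjoint unions of orders. For $X\in\mathcal L$, define

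$$\nu_x(X):=e^{x(X)}\prod_{i\in\mathsf{Max}(X)}\big(1-e^{-x(i)}\big),$$

so that $Z(x)=\sum_{X\in\mathcal L}\nu_x(X)e^{-\alpha x(X)}$.

**Lemma 2.** *For every $Y\in\mathcal L$, we have $\sum_{X\in\mathcal L\colon X\subseteq Y}\nu_x(X)=e^{x(Y)}$.*

*Proof.* Expand

$$e^{x(Y)}=\sum_{S\subseteq Y}\prod_{i\in S}(e^{x(i)}-1),$$

and group the terms according to $X={\downarrow}S$. The group of $X$ consists of the sets $S$ with $\mathsf{Max}(X)\subseteq S\subseteq X$. Its sum is

$$\prod_{i\in\mathsf{Max}(X)}(e^{x(i)}-1)\prod_{i\in X\setminus\mathsf{Max}(X)}e^{x(i)}=\nu_x(X).\qquad\square$$

Let $\mathsf P$ be the distribution on $\mathbb R_+^N$ whose coordinates are independent exponential variables of mean $1$. Its density is $e^{-\xi(N)}$. Hence, for every $a\in\mathbb R_+^N$ and every measurable set $\mathcal B\subseteq\mathbb R_+^N$,

$$\mathsf P(a+\mathcal B)=e^{-a(N)}\,\mathsf P(\mathcal B). \tag{4}$$

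## 3 Algorithm

We first associate an ideal $\Phi(b)$ with each vector $b\in\mathbb R^N$ of budgets. Start with $Y_0:=\emptyset$, and process $i=1,\dots,n$. We call $i$ *available* if every $j\prec i$ belongs to $Y_{i-1}$. Define

$$Y_i:=\begin{cases}Y_{i-1}\cup\{i\}&\text{if $i$ is available and }\rho_{Y_{i-1}}(i)\le b(i),\\ Y_{i-1}&\text{otherwise,}\end{cases}$$

and put $\Phi(b):=Y_n$. By construction, $\Phi(b)\in\mathcal L$.

**Lemma 3.** *The map $\Phi$ has the following properties.*

1. *If $b\ge0$, then $\rho(\Phi(b))\le b(N)$.*
2. *If $b\le b'$, then $\Phi(b)\subseteq\Phi(b')$.*
3. *For every $X\in\mathcal L$, there is $m\in\mathbb R_+^N$ with $m(N)=\rho(X)$ and $X\subseteq\Phi(m)$.*

*Proof.* (1) The cost of $\Phi(b)$ is the sum of the marginal costs of the added elements, and each of them is within its budget.

(2) Let $Y_i$ and $Y_i'$ be the sets constructed for $b$ and $b'$. Suppose that $Y_{i-1}\subseteq Y'_{i-1}$ and that $i$ is added for $b$. Then $i$ is available for $b'$, and

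$$\rho_{Y'_{i-1}}(i)\le\rho_{Y_{i-1}}(i)\le b(i)\le b'(i).$$

So $i$ is added for $b'$, and the statement follows by induction.

(3) Put $X_i:=X\cap\{1,\dots,i\}$. Define $m(i):=\rho_{X_{i-1}}(i)$ for $i\in X$, and $m(i):=0$ otherwise. Then $m(N)=\rho(X)$. Suppose that $X_{i-1}\subseteq Y_{i-1}$ in the construction of $\Phi(m)$. If $i\in X$, then $i$ is available and $\rho_{Y_{i-1}}(i)\le m(i)$. Hence $X_i\subseteq Y_i$, and induction applies. $\square$

For $s>0$ and $\xi\in\mathbb R_+^N$, define

$$W_s(\xi):=\exp\Big(\frac{\rho(\Phi(s\xi))}{\alpha s}\Big).$$

An *$M$-sampler* is a family $(\mathsf Q_s)_{s>0}$ of probability distributions on $\mathbb R_+^N$ such that each $\mathsf Q_s$ has density at least $W_s/M$ with respect to $\mathsf P$. Since $W_s\ge1$, necessarily $M\ge1$.

Our algorithm takes an $M$-sampler as a subroutine. It draws budgets with a bias toward *expensive* outcomes, and then it lowers every budget slightly. For $r\ge0$, let $N_r$ be the ideal $\{i\in N\mid\rho({\downarrow}i)\le r\}$. Put $K:=\ln(2n)$.

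**Algorithm 1**

**Step 1:** Find the smallest $\tau\in\{\rho({\downarrow}i)\mid i\in N\}$ such that $\mu(N_\tau)=\mu(N)$. If $\tau=0$, then output $N_0$ and stop.

**Step 2:** For $t=0,1,\dots$, put

$$s_t:=\frac{\tau}{nK\gamma}\Big(1+\frac1{nK}\Big)^t.$$

Let $T$ be the smallest index with $s_T\ge n^2\tau$.

**Step 3:** For each $t\in\{0,\dots,T\}$, repeat the following independently $\lceil8M\rceil$ times.

**(3-a)** Draw $\xi$ from $\mathsf Q_{s_t}$.

**(3-b)** Record $\Phi\big(s_t(\xi-\mathbf 1/n)\big)$ as a candidate.

**Step 4:** Output a cheapest feasible set among $N_{n\tau}$ and the candidates.

**End of Algorithm**

Since $T+1=O(n\log^2(2n\gamma))$, the algorithm records $O(Mn\log^2(2n\gamma))$ candidates.

## 4 Analysis

We begin with the guarantee of Algorithm 1 and a general lower bound. We then show that the two meet for linear costs, for forests, and in the worst case over orders of a given width.

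**Lemma 4.** *With any $M$-sampler, Algorithm 1 is an $\alpha$-approximation algorithm.*

*Proof.* Let $X^*$ be an optimal solution, and put $B:=\mathsf{OPT}$. Every $i\in X^*$ satisfies $\rho({\downarrow}i)\le B$, so $\tau\le B$. The feasible set $N_\tau$ is a union of at most $n$ sets of cost at most $\tau$, so $B\le\rho(N_\tau)\le n\tau$. This settles the case $\tau=0$.

The set $N_{n\tau}$ is feasible. We may therefore assume that $\tau>0$ and $\rho(N_{n\tau})>\alpha B$. Let $m$ be the vector given by Lemma 3(3) for $X^*$. For $t\in\{0,\dots,T\}$, define

$$\mathcal B_t:=\Big\{\eta\in\mathbb R_+^N\ \Big|\ \rho\big(\Phi(m+s_t\eta)\big)\le\alpha B<\rho\big(\Phi(m+s_t(\eta+\mathbf 1/n))\big)\Big\}.$$

We claim that these sets cover $[0,K]^N$. Let $\eta\in[0,K]^N$. By Lemma 3(1),

$$\rho(\Phi(m+s_0\eta))\le B+s_0nK=B+\tau/\gamma\le\alpha B.$$

So there is a largest $t\le T$ with $\rho(\Phi(m+s_t\eta))\le\alpha B$.

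If $t<T$, then $s_{t+1}\eta\le s_t(\eta+\mathbf 1/n)$, because $\eta\le K\mathbf 1$. Lemma 3(2) and the maximality of $t$ now give $\eta\in\mathcal B_t$.

If $t=T$, then every coordinate of $m+s_T(\eta+\mathbf 1/n)$ is at least $n\tau$. Every marginal cost of an element $i\in N_{n\tau}$ is at most $\rho({\downarrow}i)\le n\tau$. Hence the image of this vector under $\Phi$ contains the ideal $N_{n\tau}$, and $\eta\in\mathcal B_T$. The claim follows, and it yields

$$\sum_{t=0}^T\mathsf P(\mathcal B_t)\ge1-ne^{-K}=\frac12. \tag{5}$$

Define $\mathcal E_t:=m/s_t+\mathbf 1/n+\mathcal B_t$. Consider $\xi=m/s_t+\mathbf 1/n+\eta$ with $\eta\in\mathcal B_t$. The candidate recorded for $\xi$ is $\Phi(m+s_t\eta)$. It contains $X^*$ by Lemma 3, so it is feasible, and its cost is at most $\alpha B$.

The second inequality in the definition of $\mathcal B_t$ says that $\rho(\Phi(s_t\xi))>\alpha B$. Hence $W_{s_t}\ge e^{B/s_t}$ on $\mathcal E_t$. By (4),

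$$\mathsf Q_{s_t}(\mathcal E_t)\ge\frac{e^{B/s_t}}{M}\,\mathsf P(\mathcal E_t)=\frac{e^{B/s_t}}M\,e^{-B/s_t-1}\,\mathsf P(\mathcal B_t)=\frac{\mathsf P(\mathcal B_t)}{eM}.$$

By (5), the probability that no draw falls in its set $\mathcal E_t$ is at most

$$\exp\Big(-8M\sum_{t=0}^T\frac{\mathsf P(\mathcal B_t)}{eM}\Big)\le e^{-4/e}<\frac13.\qquad\square$$

In the next lemma, the order and the cost are fixed and may be known to the algorithm. The algorithm has to work for every $\mu$.

**Lemma 5.** *Let $\nu\colon\mathcal L\to\mathbb R_+$ satisfy*

$$\sum_{X\in\mathcal L\colon X\subseteq Y}\nu(X)\le e^{\rho(Y)}\qquad(Y\in\mathcal L), \tag{6}$$

*and put $V:=\sum_{X\in\mathcal L}\nu(X)e^{-\alpha\rho(X)}$. Then every $\alpha$-approximation algorithm makes at least $V/(9n\gamma)-2$ queries to $\mu$. This holds even if $\mu$ is integer-valued and $\mu(N)=2^n$.*

*Proof.* We may assume that $V>2$. Put $\pi(X):=\nu(X)e^{-\alpha\rho(X)}$. By (6), $\pi(X)\le e^{-(\alpha-1)\rho(X)}$. Thus $\pi(\emptyset)\le1$, and the ideals with $\alpha\rho(X)\ge n\gamma$ have total weight at most $2^ne^{-n}\le1$.

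Divide the remaining ideals into at most $\lceil n\gamma\rceil\le2n\gamma$ classes according to $\lfloor\alpha\rho(X)\rfloor$. Some class $\mathcal X$ has weight at least $(V-2)/(2n\gamma)$. Let $k$ be the common value of $\lfloor\alpha\rho(X)\rfloor$ in this class.

Draw $X\in\mathcal X$ with probability proportional to $\pi(X)$, and define

$$\mu_X(S):=\begin{cases}2^n&\text{if }X\subseteq S\text{ or }\rho(S)\ge k+1,\\ 2^n-2^{n-|S|}&\text{otherwise.}\end{cases}$$

We have $\mu_X(\emptyset)=0$, since $X\ne\emptyset$, and $\mu_X(N)=2^n$. Put $d:=2^n-\mu_X$. If $d(S)=0$, then $d$ vanishes on every superset of $S$. Otherwise,

$$d(S)=2^{n-|S|}\ge d(S\cup\{i\})+d(S\cup\{j\})$$

for all $i,j\notin S$. It follows that $\mu_X$ is monotone and submodular.

Call a set $S$ *revealing* if $X\subseteq S$ and $\rho(S)<k+1$. Since $X$ is feasible, $\alpha\cdot\mathsf{OPT}<k+1$. Hence every correct output is revealing.

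Fix a set $S$ with $\rho(S)<k+1$, and let $S^\circ$ be the largest ideal contained in $S$. By (6),

$$\sum_{X'\in\mathcal X\colon X'\subseteq S}\pi(X')\le e^{-k}\sum_{X'\in\mathcal L\colon X'\subseteq S^\circ}\nu(X')\le e^{-k}e^{\rho(S^\circ)}\le e.$$

So any fixed set is revealing with probability at most $2en\gamma/(V-2)$.

On every set that is not revealing, $\mu_X$ agrees with the function $\mu_0$ obtained by deleting the condition $X\subseteq S$ from its definition. Take an algorithm that makes at most $q$ queries, fix its random choices, and run it with the answers of $\mu_0$. Its first $q$ queries and its output, if any, form a list of at most $q+1$ sets that does not depend on $X$. If none of these sets is revealing, then the run on $\mu_X$ is identical and fails.

Averaging over the random choices gives

$$\frac23\le(q+1)\,\frac{2en\gamma}{V-2}.$$

Since $3e<9$, we obtain $q\ge V/(9n\gamma)-2$. $\square$

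**Theorem 6.** *Let the order be arbitrary, and let $\rho$ be the linear cost given by $c\in\mathbb R_+^N$. Put $Z_c:=\sup_{\theta>0}Z(\theta c)$. There is an $\alpha$-approximation algorithm that makes $O(Z_c\,n\log^2(2n\gamma))$ queries to $\mu$, and every $\alpha$-approximation algorithm makes at least $Z_c/(9n\gamma)-2$ such queries.*

*Proof.* Scaling the cost by $\theta>0$ does not change which solutions are $\alpha$-approximate. By Lemma 2, we can apply Lemma 5 to the cost $\theta c$ with $\nu=\nu_{\theta c}$. Then $V=Z(\theta c)$, and taking the supremum over $\theta$ proves the lower bound.

For the upper bound, fix $s>0$, put $x:=c/(\alpha s)$, and draw $\xi$ from $\mathsf P$. Since the cost is linear, $Y:=\Phi(s\xi)$ is the largest ideal contained in $\{i\mid\xi(i)\ge\alpha x(i)\}$. Hence each ideal $X$ is contained in $Y$ with probability $e^{-\alpha x(X)}$. Lemma 2 gives

$$\mathbb E[W_s]=\mathbb E\big[e^{x(Y)}\big]=\sum_{X\in\mathcal L}\nu_x(X)\Pr[X\subseteq Y]=Z(x)\le Z_c.$$

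So the distributions with densities $W_s/Z(x)$ with respect to $\mathsf P$ form a $Z_c$-sampler. Drawing from them requires no query to $\mu$. The bound now follows from Lemma 4, since each candidate is tested with one query. $\square$

We turn to submodular costs. The order is a *forest* if ${\downarrow}i$ is a chain for every $i$. Its minimal elements are called *roots*. Every other element has a unique immediate predecessor, of which it is a *child*. For $u\ge1$, define

$$g(u):=\max_{0\le y\le1}\big(1-y+uy^{1/\gamma}\big)=\begin{cases}1+(\gamma-1)(u/\gamma)^\alpha&\text{if }u\le\gamma,\\ u&\text{if }u\ge\gamma.\end{cases} \tag{7}$$

The second equality holds because the maximized function is concave in $y$, with maximizer $y=\min\{1,(u/\gamma)^\alpha\}$. The function $g$ is increasing, and $g(\gamma)=\gamma$. For a forest, define recursively, starting from the leaves,

$$u(i):=\prod_{j\text{ child of }i}v(j),\qquad v(i):=g(u(i)),$$

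where an empty product equals $1$.

**Lemma 7.** *For a forest, $Z^*=\prod_{i\text{ root}}v(i)$, and the supremum defining $Z^*$ is attained.*

*Proof.* We use induction on $n$. By multiplicativity, it suffices to treat a forest with a single root $r$. Let $Z'$ be the sum (3) for the forest obtained by deleting $r$. Separating the ideals $\emptyset$ and $\{r\}$ from the others, we get

$$Z(x)=1+e^{-(\alpha-1)x(r)}\big(1-e^{-x(r)}+Z'(x)-1\big)=1-y+Z'(x)\,y^{1/\gamma},$$

where $y=e^{-\alpha x(r)}$. By induction, the maximum of $Z'$ is $u(r)$. The maximum in (7) is attained at a positive $y$, so the maximum of $Z$ is $g(u(r))=v(r)$. $\square$

**Lemma 8.** *For a forest and any monotone submodular cost, there is a $Z^*$-sampler from which each draw takes polynomial time.*

*Proof.* Fix $s>0$. We draw $\xi(1),\dots,\xi(n)$ in turn, while constructing the sets $Y_0,\dots,Y_n$ that define $\Phi(s\xi)$.

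If $i$ is not available, then we draw $\xi(i)$ from the exponential distribution of mean $1$. If $i$ is available, then we put $p_i:=\rho_{Y_{i-1}}(i)/s$ and

$$\varphi_i(\zeta):=\begin{cases}1&\text{if }\zeta<p_i,\\ u(i)\,e^{p_i/\alpha}&\text{if }\zeta\ge p_i.\end{cases}$$

We draw $\xi(i)$ from the density $e^{-\zeta}\varphi_i(\zeta)/\bar\varphi_i$ on $\mathbb R_+$, which can be done by inverting its distribution function. By (7), the normalizing constant satisfies

$$\bar\varphi_i=1-e^{-p_i}+u(i)\,e^{-p_i/\gamma}\le v(i).$$

Let $Y:=\Phi(s\xi)$. An available element $i$ belongs to $Y$ exactly when $\xi(i)\ge p_i$, and $\sum_{i\in Y}p_i=\rho(Y)/s$. Therefore the density of $\xi$ with respect to $\mathsf P$ is

$$\prod_{i\text{ available}}\frac{\varphi_i(\xi(i))}{\bar\varphi_i}\ \ge\ W_s(\xi)\cdot\frac{\prod_{i\in Y}u(i)}{\prod_{i\text{ available}}v(i)}.$$

The available elements are precisely the roots and the children of the elements of $Y$. By Lemma 7, the last denominator equals $Z^*\prod_{i\in Y}u(i)$. So the density is at least $W_s(\xi)/Z^*$. $\square$

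**Theorem 9.** *Let the order be a forest. There is an $\alpha$-approximation algorithm for all monotone submodular costs that runs in time $Z^*\cdot\mathrm{poly}(n,\log(2\gamma))$. For some linear cost, every $\alpha$-approximation algorithm makes at least $Z^*/(9n\gamma)-2$ queries.*

*Proof.* Lemmas 4 and 8 give the algorithm. For the lower bound, apply Theorem 6 to a maximizer of $Z$, which exists by Lemma 7. $\square$

Define $g_0:=1$ and $g_{\ell+1}:=g(g_\ell)$. By Lemma 7, $g_\ell$ is the value of $Z^*$ for a chain of $\ell$ elements, and (7) shows that $g_\ell<\gamma$. For example, if $\alpha=2$, then $g_1=1.25$, $g_2\approx1.39$, $g_3\approx1.48$, and $\gamma=2$.

**Theorem 10.** *The following statements hold.*

1. *For every order of width $\Pi$ and every monotone submodular cost, an $\alpha$-approximation can be found in time $\gamma^\Pi\cdot\mathrm{poly}(n,\log(2\gamma))$. More precisely, given any partition of $N$ into chains $C_1,\dots,C_k$, the factor $\gamma^\Pi$ can be replaced by $\prod_jg_{|C_j|}$.*
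2. *Suppose that the order is a disjoint union of $\Pi$ chains, each with $\ell\ge4\Pi/(\alpha-1)$ elements. For some linear cost, every $\alpha$-approximation algorithm makes at least $\gamma^\Pi/(18n\gamma)-2$ queries.*

*Proof.* (1) Define $\rho'(S):=\rho({\downarrow}S)$ and $\mu'(S):=\mu({\downarrow}S)$. These functions are monotone and submodular, because

$${\downarrow}(S\cup S')={\downarrow}S\cup{\downarrow}S',\qquad{\downarrow}(S\cap S')\subseteq{\downarrow}S\cap{\downarrow}S'.$$

Form a new instance with the functions $\rho',\mu'$, keeping only the precedence constraints inside the chains $C_j$. Every feasible solution of the original instance is feasible for the new one, at the same cost. Conversely, if $S$ is feasible for the new instance, then ${\downarrow}S$ is feasible for the original one, at the same cost.

The new order is a forest with $Z^*=\prod_jg_{|C_j|}$, so Theorem 9 applies. With the partition of Theorem 1, this product is at most $\gamma^\Pi$.

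(2) Write $g_j=\gamma(1-d_j)$, where $0<d_j<1$. By (7),

$$d_{j+1}=\frac{1-(1-d_j)^\alpha}{\alpha}=\int_0^{d_j}(1-z)^{\alpha-1}\,dz\le\int_0^{d_j}e^{-(\alpha-1)z}\,dz.$$

Thus the numbers $z_j:=(\alpha-1)d_j$ satisfy

$$z_{j+1}\le1-e^{-z_j}\le\frac{2z_j}{2+z_j}.$$

It follows that $1/z_{j+1}\ge1/z_j+1/2$, and hence $z_\ell\le2/\ell$. So $d_\ell\le1/(2\Pi)$, and

$$Z^*=\gamma^\Pi(1-d_\ell)^\Pi\ge\gamma^\Pi/2.$$

The lower bound of Theorem 9 now gives the statement. $\square$

## 5 Special Cases

We first consider instances without precedence constraints. An antichain is a forest with $Z^*=g_1^n$, and

$$g_1=1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}.$$

Theorem 9 therefore extends the bound (1) of [4] from unit costs to submodular costs.

**Corollary 11.** *If $\mathcal L=2^N$, then for every monotone submodular cost an $\alpha$-approximation can be found in time $g_1^n\cdot\mathrm{poly}(n,\log(2\gamma))$.*

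Next, we consider polynomial time. Randomization improves the ratio $\Pi$ of [10] by a logarithmic factor, and for general $\mu$ no further improvement is possible on any order.

**Corollary 12.** *Let $C>0$ be a constant and let $n\ge2$. The ratio $1+\Pi/(C\ln n)$ can be achieved in time $n^{C+O(1)}$ for all monotone submodular costs. On every order of width $\Pi$, an algorithm that works for all linear costs and all $\mu$ with at most $n^C$ queries has ratio $\Omega(\Pi/\log n)$, where the implied constant depends only on $C$.*

*Proof.* For $\alpha=1+\Pi/(C\ln n)$, we have $\gamma^\Pi=(1+C\ln n/\Pi)^\Pi\le n^C$. So Theorem 10 gives the algorithm.

For the lower bound, let $x$ be supported on an antichain of size $\Pi$. Only the ideals generated by subsets of this antichain contribute to (3), so $Z^*\ge g_1^\Pi$. Furthermore,

$$g_1\ge1+\frac1{e\alpha}\ge e^{1/(4\alpha)}.$$

Replacing $\alpha$ by $\max\{\alpha,2\}$ changes it by a factor of at most $2$, so we may assume that $\gamma\le2$. Theorem 6 then gives $e^{\Pi/(4\alpha)}\le18n(n^C+2)$, and hence $\alpha=\Omega(\Pi/\log n)$. $\square$

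Finally, we consider orders of height two, i.e., orders whose chains have at most two elements. They show that Theorem 9 does not extend to all orders.

**Theorem 13.** *For every $\alpha>1$, there are constants $1<\lambda_1<\lambda_2$ and arbitrarily large orders of height two with the following property. For every linear cost, $\lambda_1^n\cdot\mathrm{poly}(n)$ queries suffice for an $\alpha$-approximation. For some monotone submodular cost, $\lambda_2^n/\mathrm{poly}(n)$ queries are necessary.*

*Proof.* Choose an integer $q\ge1$ with $g_1^q\ge\gamma$. Let $G$ consist of disjoint antichains $A$ and $D$ with $|A|=q+1$ and $|D|=q$, where every element of $A$ precedes every element of $D$. Put

$$h(z):=1+e^{-(\alpha-1)z}(1-e^{-z}).$$

This is the sum (3) for a single element, so its maximum is $g_1$. For the order $G$,

$$Z(x)=\prod_{i\in A}h(x(i))+e^{-(\alpha-1)x(A)}\Big(\prod_{i\in D}h(x(i))-1\Big).$$

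To maximize this expression, we choose the coordinates in $D$ so that the last parenthesis takes its largest value $U:=g_1^q-1$. Notice that $(\alpha-1)U\ge1$.

The resulting function of the coordinates in $A$ extends continuously to $[0,\infty]^A$, where its maximum is at least $g_1^{q+1}$. Its value is at most $g_1^q$ if some coordinate is infinite or if all coordinates are zero. Hence $Z^*$ is attained at a finite vector $x$ for which $A^+:=\{i\in A\mid x(i)>0\}$ is non-empty.

For a small $\varepsilon\ge0$, define

$$\rho^\varepsilon(S):=\begin{cases}x(S)-\varepsilon&\text{if }A^+\subseteq S,\\ x(S)&\text{otherwise.}\end{cases}$$

This function is submodular, because the indicator of the condition $A^+\subseteq S$ is supermodular. It is monotone if $\varepsilon\le\min_{i\in A^+}x(i)$. On the ideals of $G$, define

$$\nu^\varepsilon(X):=\begin{cases}\nu_x(A^+)-(1-e^{-\varepsilon})e^{x(A)}&\text{if }X=A^+,\\ e^{-\varepsilon}\nu_x(X)&\text{if }X\cap D\ne\emptyset,\\ \nu_x(X)&\text{otherwise.}\end{cases}$$

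Since $\nu_x(A^+)>0$, this function is non-negative for small $\varepsilon$.

We verify (6) for $\rho^\varepsilon$ and $\nu^\varepsilon$. If $A^+\not\subseteq Y$, then $Y\subseteq A$, and (6) follows from Lemma 2. Suppose that $A^+\subseteq Y$. An ideal $X\subseteq A$ has $\nu_x(X)=0$ unless $X\subseteq A^+$. So, by Lemma 2, the ideals $X\subseteq Y\cap A$ contribute $e^{-\varepsilon}e^{x(A)}$, and the ideals $X\subseteq Y$ that meet $D$ contribute $e^{-\varepsilon}(e^{x(Y)}-e^{x(A)})$. The total is $e^{\rho^\varepsilon(Y)}$, as required.

Let $V(\varepsilon)$ be the corresponding value $V$ in Lemma 5. Then $V(0)=Z^*$. The part of $V(\varepsilon)$ that depends on $\varepsilon$ is

$$e^{\alpha\varepsilon-\alpha x(A)}\Big(\nu_x(A^+)-(1-e^{-\varepsilon})e^{x(A)}\Big)+e^{(\alpha-1)(\varepsilon-x(A))}\,U.$$

Consequently,

$$V'(0)=\alpha e^{-\alpha x(A)}\nu_x(A^+)+e^{-(\alpha-1)x(A)}\big((\alpha-1)U-1\big)>0.$$

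Fix a small $\varepsilon>0$ with $V(\varepsilon)>Z^*$, and take the disjoint union of $r$ copies of $G$, so that $n=r(2q+1)$. By multiplicativity and Theorem 6, every linear cost can be handled with $(Z^*)^r\cdot\mathrm{poly}(n)$ queries.

On the other hand, take as the cost the sum of the copies of $\rho^\varepsilon$, and take as $\nu$ the product of the copies of $\nu^\varepsilon$. Then (6) holds and $V=V(\varepsilon)^r$. By Lemma 5, the theorem holds with

$$\lambda_1:=(Z^*)^{1/(2q+1)},\qquad\lambda_2:=V(\varepsilon)^{1/(2q+1)}.\qquad\square$$

Two questions remain open. For submodular costs on an individual order that is not a forest, we have only placed the worst-case query complexity between $Z^*$ and the chain product of Theorem 10, up to polynomial factors. We also do not know whether the query bound of Theorem 6 can be achieved as a running time on every order.
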